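# Order barriers and optimal-order redesign for smooth nonlinear systems under nonuniform sampling and zero-order hold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency results for approximate discrete-time models guarantee that exponential stability survives fast sampling. They do not say how much a design that accounts for sampling can gain over emulation. We determine the best order that can be guaranteed for smooth plants and feedbacks. For every control-affine plant, we construct a controller whose error-free trajectories, after a small correction, solve the continuous-time closed-loop equation up to $O(h^4)$, where $h$ bounds the sampling periods. The periods may vary arbitrarily, and the controller uses only the past ones. Laws that use only the current period and are differentiable at the origin cannot in general exceed order two. If the continuous-time loop remains exponentially input-to-state stable under relative perturbations of size $\mu$, its other data being fixed, then periods of order $\mu^{1/4}$ are admissible. For plants in a global normal form with a chain of $q$ integrators, four improves to $2q+2$. Polynomial examples show that no controller improves these exponents. For single-input plants that satisfy a nondegeneracy condition, and after a generic linear shift of the input, $2q+2$ is also the exact order with which piecewise constant inputs can follow smooth trajectories to their endpoints.

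## 1. Introduction

A digital controller acts on a plant through a sampler and a zero-order hold (ZOH). The exact discrete-time model of a nonlinear plant is rarely available, so designs start from an approximate model or from a continuous-time feedback. Nešić et al. (1999) and Nešić and Teel (2004) gave consistency conditions under which such designs achieve practical stability. Vallarella et al. (2021) obtained semiglobal exponential input-to-state stability (ISS) under nonuniform sampling, for laws that may depend on the current period, and showed that all consistent explicit Runge–Kutta models are adequate. Vallarella and Haimovich (2022) related the error-free version of this property to stability of the continuous-time limit. These results are qualitative: emulation and the most elaborate redesign both work if sampling is fast enough. Yet the reason for taking sampling into account is to sample more slowly. We ask how much can be gained.

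The available answers mostly concern one sampling interval. Say that a law has order $p$ if its one-step mismatch with the continuous-time loop is $O(T^{p+1})$. Emulation has order one. Period-dependent redesign (Nešić and Grüne, 2005; Grüne et al., 2008) reaches order two, but already for single-input control-affine plants order three requires a restrictive Lie bracket condition (Grüne et al., 2008), and so does exact matching (Monaco and Normand-Cyrot, 2007). Better accuracy has been obtained with higher-order holds (see Zhang and Kotyczka, 2025). For feedback linearizable plants under uniform sampling, multirate schemes and period-dependent coordinates have also been used (Grizzle and Kokotović, 1988; Barbot et al., 1996).

The purpose of this paper is to locate the actual limit imposed by the ZOH. One-step matching asks for too much, because a mismatch that does not accumulate is harmless to stability. We therefore measure consistency after a small correction of the state. For smooth plants and feedbacks, we prove the following.

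1. Every control-affine plant admits a redesign of order four, with no controllability or bracket condition. The order is $2q+2$ for plants in a global normal form with $q$ integrators, and every order is attainable for globally feedback linearizable plants. The controller needs neither the current period nor a bound on the periods (Theorem 3.1).
2. Order $p$ preserves exponential ISS, also between samples, for periods up to a constant times $\min\{\mu^{1/p},\nu,1\}$. Here $\mu$ and $\nu$ are the margins of the continuous-time loop against perturbations proportional to the state and to the errors (Theorem 3.5).
3. Laws that depend only on the state and the current period, and are differentiable at the origin, cannot exceed order two even for a double integrator (Proposition 3.7).
4. The exponent $1/(2q+2)$ is optimal in the worst case among all controllers, including those that know the exact model (Proposition 4.1). Moreover, $2q+2$ is the exact order of endpoint approximation by piecewise constant inputs for each nondegenerate single-input plant, after a generic linear shift of the input (Theorem 3.8).

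Several ideas are borrowed. Measuring order after a change of variables is Butcher's (1969) effective order, and our corrections are of the kind used in averaging (Sanders et al., 2007). Keeping iterated integrals of an error small by feedback is the principle of sigma-delta modulation (Daubechies and DeVore, 2003); we apply it to timing errors. The lower bound uses singular trajectories that satisfy Kelley's (1964) condition strictly. Related questions on reachability with piecewise constant inputs are treated by Veliov (1997) and Bourdin and Trélat (2021).

Section 2 contains the setting and the definitions, and Section 3 the main results. Section 4 gives the example that establishes optimality of the sampling bound, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Notation

The Euclidean norm is $|\cdot|$, the class $\mathcal K_\infty$ has its usual meaning, and smooth means $C^\infty$. The set of sequences $\{T_i\}$ with values in $(0,h)$ is $\Phi(h)$, and we always take $h\le1$. For a vector field $F$ and a possibly vector-valued function $\varphi$, we write $L_F\varphi=D\varphi\,F$. For a function of time, $(I\omega)(t)=\int_0^t\omega(s)\,ds$, and $I^0\omega=\omega$. The essential supremum of $|e|$ on $[0,t)$ is $\|e\|_t$, with $\|e\|_0=0$. In proofs, $C$ is a constant that may change from line to line.

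### 2.2. Plants and controllers

We consider a plant
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
and a continuous-time feedback $u=\kappa(x)$.

**Assumption 2.1.** The maps $f$ and $\kappa$ are smooth, $f(0,0)=0$ and $\kappa(0)=0$.

With state-measurement and actuation errors $e=(e^s,e^a)$, the *ideal loop* is
$$\dot\xi=F(\xi,e):=f\big(\xi,\kappa(\xi+e^s)+e^a\big).\tag{2}$$
Either error may be taken to be absent throughout. We write $F(\xi)=F(\xi,0)$, denote its local flow by $\phi_t$, and set $\kappa_j=L_F^j\kappa$.

The sampling instants are $t_0=0$ and $t_{k+1}=t_k+T_k$. All statements concern times $t<\sum_iT_i$. On $[t_k,t_{k+1})$ we put $\tau=t-t_k$ and $e(t)=e_k$, and the input is held at
$$u_k=W_k(x_k+e^s_k)+e^a_k,\qquad x_k=x(t_k).\tag{3}$$
Emulation is the choice $W_k=\kappa$. The laws in Vallarella et al. (2021) correspond to $W_k=U(\cdot,T_k)$. We call (3) a *time-stamp law* if the map $W_k$ depends only on $T_0,\dots,T_{k-1}$. Such a law stores no past measurements.

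We associate an integer $p$ with each of three classes of plants.

**(a)** The plant is arbitrary. Then $p=2$.

**(b)** The plant is control-affine, $f(x,u)=f_0(x)+G(x)u$. Then $p=4$.

**(c)** A smooth global change of coordinates that fixes the origin puts the plant in the form
$$\dot z=Q(z,w_1),\qquad \dot w_i=w_{i+1}\ \ (1\le i<q),\qquad \dot w_q=a(z,w)+B(z,w)u,\tag{4}$$
with $q\ge1$, $w_i\in\mathbb R^m$ and $B$ invertible everywhere. Then $p=2q+2$. If $z$ is absent or $Q$ is affine, $p$ may be any larger integer.

Derivatives of $Q$ with respect to $w_1$ are written $Q_w$ and $Q_{ww}$.

### 2.3. Definitions and stability properties

**Definition 2.2.** The controller (3) is *consistent of order $p$* with $\kappa$ if for all $R,E\ge0$ there exist $C,h_0>0$ with the following property. Let $h\le h_0$, $\{T_i\}\in\Phi(h)$ and $\sup_k|e_k|\le E$, and let $x$ be a solution of (1), (3) with $|x|\le R$ on $[0,\bar t\,]$. Then there is an absolutely continuous $\xi$ on $[0,\bar t\,]$ such that
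$$|x-\xi|\le Ch|\xi|,\qquad |\dot\xi-F(\xi,e)|\le C\big(h^p|\xi|+h|e|\big)\quad\text{a.e.}\tag{5}$$

As in the equilibrium-preserving consistency of Vallarella et al. (2021), the bounds vanish at the origin when there are no errors. The first mismatch in (5) does not accumulate, so only the second can destroy stability.

**Definition 2.3.** Let $K\ge1$, $\lambda>0$ and $\gamma\in\mathcal K_\infty$. The ideal loop has *margins $\mu,\nu>0$ on $(M,E)$, with data $(K,\lambda,\gamma)$*, if
$$|\xi(t)|\le K|\xi(0)|\exp(-\lambda t)+\gamma(\|e\|_t)$$
whenever $\xi$ is absolutely continuous on $[0,t]$, $|\xi(0)|\le2M$, $\|e\|_t\le E$ and $|\dot\xi-F(\xi,e)|\le\mu|\xi|+\nu|e|$ a.e.

The sampled-data loop is *semiglobally exponentially ISS under varying sampling rate* (SE-ISS-VSR) if there are $K,\lambda,\gamma$ such that, for all $M,E\geq0$, some $T^\star>0$ gives
$$|x_k|\le K|x_0|\exp(-\lambda t_k)+\gamma(\|e\|_{t_k})$$
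for $|x_0|\le M$, $\sup_k|e_k|\le E$ and $\{T_i\}\in\Phi(T^\star)$.

The last definition involves only the plant.

**Definition 2.4.** Let $\bar x$ solve (1) on $[0,\mathcal T]$ with a smooth input, and let $\epsilon>0$. Consider the solutions $x$ with $x(0)=\bar x(0)$ and $\max|x-\bar x|\le\epsilon$ whose input is piecewise constant with at most $N$ pieces. Let $d_N$ be the infimum of $|x(\mathcal T)-\bar x(\mathcal T)|$ over these solutions. The *hold order* of the plant is the supremum of the numbers $r$ such that $d_N=O(N^{-r})$ for every such $\bar x$ and $\epsilon$.

The input values and switching times in Definition 2.4 are unrestricted.

## 3. Main results

### 3.1. Redesign based on past sampling periods

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $p$ be as in (a), (b) or (c). There is a time-stamp law, with smooth maps $W_k$, that is consistent of order $p$ with $\kappa$. The constants $C$ and $h_0$ are determined by $R$, $E$, $p$, the dimensions, and bounds on finitely many derivatives of the data on bounded sets.*

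The data are $f$ and $\kappa$ and, in case (c), also $B^{-1}$, the change of coordinates and its inverse. No stability property enters the constants. The law is computed from finitely many derivatives, so the exact model is not needed.

The construction separates the timing from the state. For $t\in[t_k,t_{k+1})$, put $h(t)=\max\{T_0,\dots,T_{k-1},\tau\}$. A *timing signal of weight $j$* is a real function $\pi(t)$, specified for every sampling sequence, with two properties:

- on $[t_k,t_{k+1})$ it is a polynomial in $\tau$ whose coefficients depend only on $T_0,\dots,T_{k-1}$;
- $|\pi(t)|\le Ch(t)^j$, with $C$ independent of the sequence.

For example, $\tau$ has weight one. Weights add under multiplication, and weight $j+1$ implies weight $j$. The integral of a timing signal usually grows with time. The next lemma shows that a held correction prevents this.

**Lemma 3.2.** *Let $\pi$ be a timing signal of weight $j\ge1$, and let $p\ge1$. There is a timing signal $c$ of weight $j$, constant on each sampling interval, such that $I^i(\pi+c)$ is a timing signal of weight $j+i$ for $0\le i\le p$.*

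The lemma is proved in Appendix A. It lets us turn the effect of the hold into a change of variables. Put $\mathcal D=\partial_t+L_F$. In the next statement and in Appendix B, $O(h^j)$ denotes a function of $(t,\xi)$ that, together with its first $\xi$-derivative, is bounded by $Ch^j$. The bound is uniform in $t$, in $\{T_i\}\in\Phi(h)$ and for $\xi$ in a compact set, once $h$ is small.

**Proposition 3.3.** *Let $f$ and $\kappa$ be smooth, and let $p$ be as in (a), (b) or (c). There exist*

- *a vector $c$ of piecewise constant timing signals of weight one,*
- *a vector $\theta$ of continuous timing signals of weight two, and*
- *smooth maps $H,V$ with $H(0,\xi)=\xi$ and $V(0,\xi)=\kappa(\xi)$,*

*such that $X(t,\xi)=H(\theta(t),\xi)$ satisfies*
$$\mathcal R:=f\big(X,V(c(t),\phi_{-\tau}(\xi))\big)-\mathcal DX=O(h^p).\tag{6}$$
*Under Assumption 2.1, also $H(\theta,0)=0$ and $V(c,0)=0$ for all $\theta$ and $c$.*

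The proof is in Appendix B. The controller of Theorem 3.1 approximately inverts $H$ and then applies $V$:
$$\hat x^0=y,\qquad \hat x^{i+1}=y+\hat x^i-H(\theta(t_k),\hat x^i),\qquad W_k(y)=V(c(t_k),\hat x^p).\tag{7}$$
Appendix C shows that (7) has the stated order.

**Remark 3.4.** For a control-affine plant under uniform sampling, the law can be static:
$$U(x,T)=\kappa(\hat x)+\frac T2\kappa_1(\hat x)+\frac{T^2}{12}\kappa_2(\hat x),\qquad \hat x=x+\frac{T^2}{12}G(x)\kappa_1(x).\tag{8}$$
To see this, take $(c_1,c_2,c_3)=(T/2,T^2/12,0)$ in case (b) of Appendix B. Replace $I^i\omega_j$ by the periodic antiderivative $(-1)^jT^{i+j}\mathsf B_{i+j}(\tau/T)/(i+j)!$, where $\mathsf B_r$ is the Bernoulli polynomial. For $i\ge1$ these functions are continuous and of size $T^{i+j}$, which is all that the proofs use. At sampling instants, $X=\xi-\frac{T^2}{12}G\kappa_1+O(T^4)$. Appendix C then gives (5) with $p=4$ for the law (8) and uniform sequences.

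### 3.2. Exponential ISS and admissible sampling periods

**Theorem 3.5.** *Let Assumption 2.1 hold and let the controller be consistent of order $p$ with $\kappa$. Suppose that the ideal loop has margins $\mu,\nu$ on $(M,E)$, with data $(K,\lambda,\gamma)$. Take $C,h_0$ from Definition 2.2 for $E$ and $R=3KM+\frac32\gamma(E)+1$, and set*
$$T^\star=\min\Big\{h_0,\ \frac1{2C},\ \frac\nu C,\ \Big(\frac\mu C\Big)^{1/p}\Big\}.\tag{9}$$
*If $|x_0|\le M$, $\sup_k|e_k|\le E$ and $\{T_i\}\in\Phi(T^\star)$, then the solution has no finite escape and satisfies, at and between sampling instants,*
$$|x(t)|\le3K|x_0|\exp(-\lambda t)+\tfrac32\gamma(\|e\|_t).\tag{10}$$

*Proof.* Consider any interval $[0,\bar t\,]$ on which $|x|\le R$, and take $\xi$ from (5) with $h=T^\star$. Then $\frac12|\xi|\le|x|\le\frac32|\xi|$, so $|\xi(0)|\le2|x_0|$. By (9), $|\dot\xi-F(\xi,e)|\le\mu|\xi|+\nu|e|$. Definition 2.3 gives (10) on the interval, and hence $|x|\le R-1$ there. The solution therefore never reaches norm $R$. ∎

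The theorem is most informative for weakly damped loops, where $\mu$ is small while the derivatives that determine $C$ stay bounded. For comparison, take $\dot x_1=x_2$, $\dot x_2=u$ and $\kappa=-x_1-2\delta x_2$, whose margin is proportional to $\delta$ for small $\delta$. Under emulation the one-step matrix has determinant $1-2\delta T+T^2/2$, so the loop is unstable for $T>4\delta$.

Exponential ISS of the ideal loop always provides margins, as shown in Appendix D. This yields the following.

**Corollary 3.6.** *Let Assumption 2.1 hold, and suppose that all solutions of (2) satisfy $|\xi(t)|\le K_0|\xi(0)|\exp(-\lambda_0t)+\gamma_0(\|e\|_t)$ with $K_0\ge1$, $\lambda_0>0$ and $\gamma_0\in\mathcal K_\infty$. Then the controller of Theorem 3.1 renders the sampled-data loop SE-ISS-VSR, and the estimate also holds between samples.*

### 3.3. Order barriers

Remark 3.4 has no analogue under nonuniform sampling. Knowledge of the current period cannot replace knowledge of the past ones.

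**Proposition 3.7.** *Let $\dot x_1=x_2$, $\dot x_2=u$ and $\kappa=-x_1$. No law $W_k=U(\cdot,T_k)$ such that each $U(\cdot,T)$ is differentiable at the origin is consistent of order $p>2$ with $\kappa$.*

The proof is in Appendix E. The second barrier applies to every piecewise constant input, however it is generated.

**Theorem 3.8.** *A smooth plant in class (a), (b) or (c) has hold order at least $p$. Now let $m=1$ and assume one of the following.*

*i) The plant is $\dot x=f_0(x)+g(x)u$, and $g$, $[f_0,g]$, $[g,[f_0,g]]$ are linearly independent at some point. In this case put $q=1$.*

*ii) The plant is in class (c), and $Q_w$, $Q_{ww}$ are linearly independent at some point.*

*Then, for every $\ell\in\mathbb R^n$ outside one affine hyperplane, the plant $\dot x=f(x,u+\ell^\top x)$ has hold order exactly $2q+2$.*

The proof is in Appendix F. The shift $\ell^\top x$ serves only to make the input along one singular trajectory nonconstant. The barrier comes from the mean square of the intersample ripple, which the following standard estimate bounds from below.

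**Lemma 3.9.** *Let $\varphi\in C^r[0,T]$, $r\geq1$, and $|\varphi^{(r)}|\ge\alpha>0$. Then*
$$\int_0^T\varphi^2\,dt\ge b_r\alpha^2T^{2r+1},\qquad b_r=\frac{(r!)^2}{(2r)!\,(2r+1)!}.$$

*Proof.* Let $\psi=t^r(T-t)^r$. Since $\varphi^{(r)}$ has constant sign, integration by parts gives $|\int\varphi\psi^{(r)}|\ge\alpha\int\psi$. It also gives $\int(\psi^{(r)})^2=(2r)!\int\psi$. Now use the Cauchy–Schwarz inequality and $\int\psi=(r!)^2T^{2r+1}/(2r+1)!$. ∎

## 4. Example

For $q\ge1$ and $\delta>0$, consider the polynomial plant
$$\begin{aligned}\dot y_1&=-y_2+(w_1^2-\delta)y_1, &\qquad \dot w_i&=w_{i+1}\quad(1\le i<q),\\ \dot y_2&=y_1+(w_1^2-\delta)y_2, &\qquad \dot w_q&=y_1+u.\end{aligned}\tag{11}$$
It is control-affine and has the form (4). We also allow $q=0$. In that case there are no $w$-states, $w_1$ stands for $y_1+u$, and the plant is in class (a).

Take $\kappa=-y_1+k_ww$, with a row vector $k_w$ such that the resulting system $\dot w=A_ww$ is exponentially stable. For $q=0$, take $\kappa=-y_1$.

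**Proposition 4.1.** *Let $q\ge0$ and $p=2q+2$. There are $\alpha_0,\alpha_1,\alpha_2>0$ such that the following hold for all sufficiently small $\delta>0$.*

*i) The ideal loop has margins $\mu=\alpha_0\delta$ and $\nu=1$ on $(1,0)$, with $K$ independent of $\delta$. Under the controller of Theorem 3.1, every error-free solution with $|x_0|\le1$ satisfies (10) for all $\{T_i\}\in\Phi(\alpha_1\delta^{1/p})$.*

*ii) Under uniform sampling with $\alpha_2\delta^{1/p}\le T\le1/8$, no ZOH input makes the solution from $y(0)=(1,0)$, $w(0)=0$ converge to the origin.*

*Proof.* i) Let $A_w^\top P+PA_w=-2\,\mathrm{Id}$, and put
$$\mathcal V=|y|^2\exp(w^\top Pw)+w^\top Pw,$$
with $\mathcal V=|y|^2$ if $q=0$. For small $\delta$, the ideal loop satisfies
$$\dot{\mathcal V}=2|y|^2\exp(w^\top Pw)\,(w_1^2-\delta-|w|^2)-2|w|^2\le-2\delta\mathcal V.$$
The function $\mathcal V$ is proper and independent of $\delta$. On a sublevel set that contains the ball of radius 2 in its interior, $\mathcal V$ is comparable to $|x|^2$ and $|\nabla\mathcal V|\le C|x|$. For small $\alpha_0$, a perturbation bounded by $\alpha_0\delta|x|$ thus leaves $\dot{\mathcal V}\le-\delta\mathcal V$. This gives the margins, with $\lambda=\delta/2$. The constants of Theorem 3.1 are uniform for $\delta\le1$, so Theorem 3.5 completes the proof of i).

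ii) Let $\delta\le0.1$. As long as the solution exists, $y=\rho(\cos t,\sin t)$ with $\dot\rho=(w_1^2-\delta)\rho$. Suppose that $\rho(2\pi i)\ge1$ for an integer $i\geq0$. Then $\rho\ge\exp(-2\pi\delta)\ge1/2$ during the next revolution. Inside each sampling interval,
$$w_1^{(q+1)}=\dot y_1=\rho\big[(w_1^2-\delta)\cos t-\sin t\big].$$
For $t-2\pi i\in[\pi/2,3\pi/4]$, this is at most $-\rho(1-\delta)/\sqrt2\le-1/4$, whatever the input.

The complete sampling intervals in this window have total length at least $\pi/4-2T\ge1/2$. By Lemma 3.9, the integral of $w_1^2$ over the revolution is at least $b_{q+1}T^p/32$. Take $\alpha_2=(64\pi/b_{q+1})^{1/p}$. The integral is then at least $2\pi\delta$, so $\rho(2\pi(i+1))\ge\rho(2\pi i)$. By induction, the solution either escapes in finite time or has $\rho(2\pi i)\ge1$ for all $i$. ∎

The largest admissible bound on the periods for (11), over all controllers, is therefore of order $\delta^{1/(2q+2)}$. The cases $q=0$, $q=1$ and $q\ge1$ show that the exponents $1/2$, $1/4$ and $1/(2q+2)$ in (9) are optimal for classes (a), (b) and (c), respectively.

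## 5. Conclusions

For smooth plants and feedbacks, we have determined how the worst-case admissible sampling period scales with the stability margin $\mu$. It is of order $\mu^{1/2}$ for general plants, $\mu^{1/4}$ for control-affine plants, and $\mu^{1/(2q+2)}$ for the normal form (4). A controller that uses finitely many derivatives of the model and the past sampling instants attains these orders. Access to the exact model does not improve them.

We have not optimized the constants, which may be large, and the dependence of (9) on $\nu$ is only linear. The exact hold order of individual multi-input plants, and of single-input plants not covered by Theorem 3.8, is not determined here.

## Appendix A. Proof of Lemma 3.2

Put $\zeta_i=I^i(\pi+c)$ for $1\le i\le p$. For a scale $\sigma>0$, let $\chi$ have components $\zeta_i/\sigma^{j+i}$. In the time $s=t/\sigma$,
$$\frac{d\chi}{ds}=J\chi+b\,\frac{\pi+c}{\sigma^j},\tag{A.1}$$
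where $J$ is the lower shift matrix and $b$ is the first unit vector.

Choose a row vector $k_0$ such that $J+bk_0$ is Hurwitz. Holding the feedback $k_0\chi$ for a time $s$ gives the transition matrix $\mathrm{Id}+s(J+bk_0)+O(s^2)$. Hence there are a quadratic norm $\|\cdot\|$ and numbers $\alpha,\epsilon\in(0,1)$ such that this matrix has norm at most $1-\alpha s$ for $0\le s\le\epsilon$.

With $\Lambda\ge1$ to be chosen, define $\sigma_0=0$ and
$$\sigma_{k+1}=\begin{cases}\sigma_k,&T_k\le\epsilon\sigma_k,\\ \Lambda T_k/\epsilon,&T_k>\epsilon\sigma_k.\end{cases}$$
By induction, for $k\ge1$,
$$\max_{i<k}T_i\le\epsilon\sigma_k\le\Lambda\max_{i<k}T_i.\tag{A.2}$$
Let $\chi_k$ be the state at $t_k$ in the scale $\sigma_k$, with $\chi_0=0$. On $[t_k,t_{k+1})$ set $c=\sigma_k^jk_0\chi_k$. This value depends only on $T_0,\dots,T_{k-1}$.

If $T_k\le\epsilon\sigma_k$, then $|\pi|\le C\sigma_k^j$ on the interval. With $s=T_k/\sigma_k$, equation (A.1) gives
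$$\|\chi_{k+1}\|\le(1-\alpha s)\|\chi_k\|+C_1s.$$

If $T_k>\epsilon\sigma_k$, use (A.1) in the scale $\sigma'=T_k/\epsilon>\sigma_k$. In that scale the initial state and $c/(\sigma')^j$ are bounded by $C\|\chi_k\|$, the term $\pi/(\sigma')^j$ is bounded, and the interval has length $\epsilon$. The final state is therefore bounded by $C(\|\chi_k\|+1)$. Passing to the scale $\Lambda\sigma'$ divides every component by at least $\Lambda$. Thus
$$\|\chi_{k+1}\|\le C_2(\|\chi_k\|+1)/\Lambda,$$
with $C_2$ independent of $\Lambda$.

Take $\Lambda=\max\{1,2C_2\}$. The two estimates give $\|\chi_k\|\le\max\{1,C_1/\alpha\}$ for all $k$. By (A.2), $c$ has weight $j$ and $|\zeta_i(t_k)|\le Ch(t_k)^{j+i}$.

Finally, let $t\in(t_k,t_{k+1})$. Replacing $T_k$ by $t-t_k$ does not change $\pi$ or $c$ before $t$, and it makes $t$ a sampling instant. Hence $|\zeta_i(t)|\le Ch(t)^{j+i}$ as well. ∎

## Appendix B. Proof of Proposition 3.3

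For a smooth matrix function $A(\xi)$, put $\mathcal LY=AY-L_FY$. For $i\ge1$,
$$(A-\mathcal D)\big[(I^i\omega)Y\big]=(I^i\omega)\mathcal LY-(I^{i-1}\omega)Y.$$
Summing gives, for $0\le r<s$,
$$(A-\mathcal D)\sum_{i=r+1}^s(I^i\omega)\mathcal L^{i-r-1}Y=(I^s\omega)\mathcal L^{s-r}Y-(I^r\omega)Y.\tag{B.1}$$
In each case below, $\theta$ consists of the signals $I^i\omega$ with $1\le i\le p$ that occur in $X$.

**Case (a).** Apply Lemma 3.2 to $-\tau$, obtaining $c_1$ and $\omega_1=c_1-\tau$. Put
$$V=\kappa+c_1\kappa_1,\qquad X=\xi+(I\omega_1)Y,\qquad Y=f_u(\xi,\kappa(\xi))\,\kappa_1(\xi).$$
Both terms in (6) equal $F+\omega_1Y+O(h^2)$.

**Case (b).** Put $c_0=1$. For $j=1,2,3$ in turn, apply Lemma 3.2 to the signal of weight $j$
$$\pi_j=\sum_{i=0}^{j-1}c_i\frac{(-\tau)^{j-i}}{(j-i)!},$$
obtaining $c_j$ and $\omega_j=\pi_j+c_j$. Set $V=\kappa+\sum_{j=1}^3c_j\kappa_j$. Taylor expansion along the flow gives
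$$v:=V(c,\phi_{-\tau}(\xi))-\kappa(\xi)=\sum_{j=1}^3\omega_j\kappa_j(\xi)+O(h^4).$$

Let $A=f_x(\xi,\kappa(\xi))$ and $Z=(DG[G\kappa_1])\kappa_1$, where $DG[\cdot]$ is the directional derivative. Define
$$\varepsilon_1=\sum_{j=1}^3\sum_{i=1}^{4-j}(I^i\omega_j)\mathcal L^{i-1}(G\kappa_j),\qquad \varepsilon_2=\tfrac12(I\omega_1)^2Z,\qquad X=\xi+\varepsilon_1+\varepsilon_2.$$
Here $\varepsilon_1=(I\omega_1)G\kappa_1+O(h^3)=O(h^2)$ and $\varepsilon_2=O(h^4)$. Because $f$ is affine in the input, its expansion has no term quadratic in $v$:
$$f(X,\kappa+v)=F+A\varepsilon_1+Gv+\omega_1(I\omega_1)Z+O(h^4).$$
We have $\mathcal D\xi=F$ and $\mathcal D\varepsilon_2=\omega_1(I\omega_1)Z+O(h^4)$. By (B.1),
$$A\varepsilon_1+Gv-\mathcal D\varepsilon_1=\sum_{j=1}^3(I^{4-j}\omega_j)\mathcal L^{4-j}(G\kappa_j)+O(h^4)=O(h^4).$$
This proves (6). In cases (a) and (b), Assumption 2.1 makes all the coefficient functions vanish at $\xi=0$.

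**Case (c).** A change of coordinates multiplies $\mathcal R$ by a Jacobian, so we may work in the coordinates (4). Take $A=Q_z$, with derivatives of $Q$ evaluated at $\xi$.

A *list* is a finite family of pairs $(\pi_\alpha,\varphi_\alpha)$, where $\pi_\alpha$ is a timing signal with a specified weight of at least one and $\varphi_\alpha:\mathbb R^n\to\mathbb R^m$ is smooth. Given a list, take $c_\alpha$ from Lemma 3.2, put $\omega_\alpha=\pi_\alpha+c_\alpha$, and define
$$\eta=\sum_\alpha(I^q\omega_\alpha)\varphi_\alpha,\qquad \varepsilon=\sum_\alpha\sum_{i=q+1}^p(I^i\omega_\alpha)\mathcal L^{i-q-1}(Q_w\varphi_\alpha),$$
$$X=\xi+(\varepsilon,\eta,\mathcal D\eta,\dots,\mathcal D^{q-1}\eta),\qquad V=\kappa+\sum_\alpha c_\alpha B^{-1}\varphi_\alpha.$$
Only signals $I^i\omega_\alpha$ with $i\ge1$ occur in $X$.

For every list, the $w_i$-components of $\mathcal R$ with $i<q$ vanish identically. Since $\eta$ and $\varepsilon$ are $O(h^{q+1})$, the $z$-component is
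$$Q_z\varepsilon+Q_w\eta-\mathcal D\varepsilon+O(h^{2q+2}).$$
By (B.1), the first three terms sum to $O(h^{p+1})$. The last term is absent if $Q$ is affine. So this component is $O(h^p)$.

It remains to choose the list so that
$$\mathcal R_q=a(X)+B(X)V(c,\phi_{-\tau}(\xi))-a(\xi)-B(\xi)\kappa(\xi)-\mathcal D^q\eta$$
is $O(h^p)$. By the Leibniz rule,
$$\mathcal D^q\eta=\sum_\alpha\sum_{i=0}^q\binom qi(I^i\omega_\alpha)L_F^i\varphi_\alpha.$$
Regard $\mathcal R_q$ as a smooth function of $\xi$ and of independent *timing variables* $\tau$, $c_\alpha$ and $I^i\omega_\alpha$, $0\le i\le p$. The corresponding signals all have weight at least one. The Taylor polynomial of degree $p-1$ in the timing variables therefore leaves a remainder $O(h^p)$.

We claim that for each $j=1,\dots,p$ there is a list for which
$$\mathcal R_q=\sum_\beta\pi_\beta\varphi_\beta+O(h^p),\tag{B.2}$$
where the sum is finite, each $\pi_\beta$ has weight $j$ and each $\varphi_\beta$ is smooth. For $j=1$, take the empty list and expand in $\tau$.

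Suppose that (B.2) holds for $j$, and append all the pairs $(\pi_\beta,\varphi_\beta)$ to the list, with weight $j$. The change in $\mathcal R_q$ vanishes when the new timing variables vanish. Each monomial of its Taylor polynomial thus contains a new variable. Monomials of degree at least two have weight $j+1$, and so do the linear monomials $I^i\omega_\beta$ with $i\ge1$. The remaining terms are
$$\sum_\beta(c_\beta-\omega_\beta)\varphi_\beta=-\sum_\beta\pi_\beta\varphi_\beta.$$
They cancel the sum in (B.2), which proves the claim for $j+1$. The case $j=p$ gives (6).

Under Assumption 2.1, suppose that all functions in a list vanish at the origin. Then $X$, $V$ and $\mathcal R_q$ vanish at $\xi=0$ for all values of the timing variables. The Taylor coefficients appended at the next stage vanish there too. The last assertion follows by induction. ∎

## Appendix C. Proof of Theorem 3.1

The law (7) is smooth and depends only on past periods. Fix $R$ and $E$. All estimates below are on fixed bounded sets, for small $h$.

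The map $X(t,\cdot)$ fixes the origin and is $O(h^2)$-close to the identity in $C^1$. By the contraction principle, the equation $x(t)=X(t,\xi(t))$ has a unique solution in the ball of radius $R+1$. This $\xi$ is continuous and piecewise smooth, and $|x-\xi|\le Ch^2|\xi|$. Since (7) is the corresponding fixed-point iteration,
$$W_k(x_k)=V(c(t_k),\xi(t_k))+O(h^p|\xi(t_k)|),\qquad W_k=\kappa+O(h)\ \text{ in }C^1.\tag{C.1}$$
In particular the inputs are bounded, so $x(t)$ and $x_k$ both differ from $\xi(t)$ by $O(h)$ on $[t_k,t_{k+1})$. Also $\mathcal R(t,0)=0$, so (6) gives $|\mathcal R|\le Ch^p|\xi|$.

Put $r=\dot\xi-F(\xi)$. Differentiating $x=X(t,\xi)$ on a sampling interval gives
$$X_\xi\,r=\mathcal R+\big[f(x,W_k(x_k))-f(x,V(c,\phi_{-\tau}(\xi)))\big]+\big[f(x,u_k)-f(x,W_k(x_k))\big].\tag{C.2}$$

Let $\bar r(t)$ be the supremum of $|r|$ on $[t_k,t]$. Since $\frac d{dt}\phi_{-\tau}(\xi(t))=D\phi_{-\tau}\,r$, we have $|\phi_{-\tau}(\xi(t))-\xi(t_k)|\le Ch\bar r(t)$. By (C.1), the first bracket in (C.2) is bounded by $C(h^p|\xi(t_k)|+h\bar r(t))$.

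Write the second bracket as the integral of its derivative with respect to $e$ along the segment from $0$ to $e_k$. By (C.1), this derivative differs from that of $F(\xi,e)$ by $O(h)$. The bracket therefore equals
$$F(\xi,e_k)-F(\xi)+O(h|e_k|),$$
and in particular it is $O(|e_k|)$.

Gronwall's inequality gives $|\xi(s)|\le C(|\xi(t)|+h\bar r(t))$ for $s\in[t_k,t]$. Taking suprema in (C.2), we obtain
$$\bar r(t)\le C\big(h^p|\xi(t)|+h\bar r(t)+|e_k|\big).$$
For small $h$ it follows that $\bar r(t)\le C(h^p|\xi(t)|+|e_k|)$. Substituting this into (C.2) and using $X_\xi=\mathrm{Id}+O(h^2)$ yields
$$r=F(\xi,e_k)-F(\xi)+O(h^p|\xi|+h|e_k|),$$
which is (5).

The timing signals can be chosen independently of $f$ and $\kappa$, by keeping every Taylor monomial in Appendix B, including those with zero coefficient. The construction has finitely many steps, each involving finitely many derivatives of the data. This gives the assertion about $C$ and $h_0$. ∎

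## Appendix D. Proof of Corollary 3.6

We use the argument by time windows of Vallarella et al. (2021). Choose $S>0$ with $K_0\exp(-\lambda_0S)=1/4$, and put $\hat\gamma(s)=2\gamma_0(s)+s$. Given $M$ and $E$, let $\rho=2M+2\hat\gamma(E)$.

Take $\mu=\nu$ small. Consider a perturbed solution $\xi$ as in Definition 2.3, but with $|\xi(0)|\le\rho$, and the solution $\bar\xi$ of (2) with the same initial state and errors. On $[0,S]$, Gronwall's inequality gives
$$|\xi(t)-\bar\xi(t)|\le C\mu\big(K_0|\xi(0)|+\gamma_0(\|e\|_t)+\|e\|_t\big),$$
with $C$ depending on $\rho$ and $E$. For small enough $\mu$, therefore,
$$|\xi(t)|\le(K_0+1)|\xi(0)|+\hat\gamma(\|e\|_t),\qquad |\xi(S)|\le\tfrac12|\xi(0)|+\hat\gamma(\|e\|_S)\le\rho.$$
Iteration gives margins on $(M,E)$ with $K=2(K_0+1)$, $\lambda=(\ln2)/S$ and $\gamma=(2K_0+3)\hat\gamma$. These data do not depend on $M$ or $E$, so Theorem 3.5 gives the result. ∎

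## Appendix E. Proof of Proposition 3.7

Suppose that such a law has order $p>2$, and take $e=0$. The ideal loop is $\dot\xi=A\xi$, with $A$ skew-symmetric and $\exp(2\pi A)=\mathrm{Id}$. For small $h$ and $x_0$, and for $h^pt\le1$, (5) gives
$$|x(t)-\exp(At)x_0|\le C(h+h^pt)|x_0|.$$
In particular the origin is a fixed point of the one-step map. Let $\Gamma(T)$ be the derivative of that map there. Letting $x_0\to0$, we obtain
$$\|\Gamma(T_{k-1})\cdots\Gamma(T_0)-\exp(At_k)\|\le C(h+h^pt_k)\qquad\text{if }h^pt_k\le1.\tag{E.1}$$
It follows that $\Gamma(s/l)^l\to\exp(As)$ as $l\to\infty$, for each $s>0$.

Fix a small $T$ and an integer $k\geq1$ with $kT\le1$, and put $P=\exp(-AkT)\Gamma(T)^k$. Consider the cycle formed by $k$ periods $T$ followed by $l$ periods $(2\pi-kT)/l$. Apply (E.1), with $h=2T$, to $i$ repetitions of the cycle, and let $l\to\infty$. This gives $\|P^i-\mathrm{Id}\|\le1/2$ for $0\le i\le N$, where $N=\lfloor\alpha T^{-p}\rfloor$ and $\alpha>0$ does not depend on $T$ or $k$.

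The matrix $\bar P=N^{-1}\sum_{i<N}P^i$ thus has an inverse of norm at most 2. Since $(P-\mathrm{Id})\bar P=(P^N-\mathrm{Id})/N$, we get $\|P-\mathrm{Id}\|\le1/N$. Hence, uniformly for $kT\le1$,
$$\Gamma(T)^k(0,1)^\top=(\sin kT,\cos kT)^\top+O(T^p).$$

Under a ZOH, every solution satisfies $x_{1,k+1}-x_{1,k}=\frac T2(x_{2,k}+x_{2,k+1})$. This linear identity passes to the linearization. Take $1/T$ to be an integer and sum the identity over $[0,1]$. We obtain
$$\sin1=\frac T2\cot\frac T2\,\sin1+O(T^p).$$
This is impossible, because $\frac T2\cot\frac T2=1-T^2/12+O(T^4)$. ∎

## Appendix F. Proof of Theorem 3.8

**Step 1: the hold order is at least $p$.** Consider a block of $p$ sampling intervals of equal length $T$. A nonzero polynomial of degree less than $p$ cannot have zero mean on each of them. By linear algebra and scaling, every bounded signal $\pi$ on the block therefore has a piecewise constant correction $c$, with $\sup|c|\le C\sup|\pi|$, such that $\pi+c$ is orthogonal to all these polynomials. Equivalently, $I^i(\pi+c)$ vanishes at the end of the block for $1\le i\le p$. If $\pi=O(T^j)$, then $I^i(\pi+c)=O(T^{j+i})$ on the block.

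Use this correction in place of Lemma 3.2 in Appendix B. The estimates there use only the sizes of the signals and the relations between their derivatives. So (6) holds on the block, and now $\theta=0$ at both of its ends.

Let $\bar x$ be a trajectory on $[0,\mathcal T]$ with smooth input $v$, extended smoothly to $\mathbb R$. Append a clock state $\dot s=1$, as part of $z$ in case (c), and use the feedback $v(s)$. This preserves the class of the plant and the value of $p$. Divide $[0,\mathcal T]$ into $\lfloor N/p\rfloor$ equal blocks. On each block, evaluate $X$ along the reference trajectory.

The resulting curves join continuously, stay within $O(T^2)$ of the reference and agree with it at the ends of the blocks. By (6), they solve the plant equation up to $O(T^p)$, with a bounded input that is constant on each sampling interval. Gronwall's inequality gives $d_N=O(N^{-p})$.

**Step 2: a singular trajectory.** Under ii), we use the coordinates (4). Under i), we straighten $g$ near the given point. This gives (4) locally, with $q=1$, and the bracket condition says that $Q_w$ and $Q_{ww}$ are independent.

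Let $(z^*,w^*)$ be a point of independence. Since $Q_w\ne0$, a small change of $w^*$ ensures that also $Q(z^*,w^*)\ne0$. Choose a row vector $\zeta^*$ with $\zeta^*Q_w=0$ and $\zeta^*Q_{ww}=-4$ at this point. By the implicit function theorem, the equation $\zeta Q_w(z,w_1)=0$ has a smooth local solution $w_1=\chi(z,\zeta)$ with $\chi(z^*,\zeta^*)=w^*$. The method of characteristics gives a smooth solution, near $(0,z^*)$, of
$$S_t+S_zQ\big(z,\chi(z,S_z)\big)=0,\qquad S(0,z)=\zeta^*z.$$
Put $\psi(t,z)=\chi(z,S_z(t,z))$. By Taylor's formula in $w_1$, near $(0,z^*,w^*)$ we have
$$S_t+S_zQ(z,w_1)\le-|w_1-\psi(t,z)|^2,\tag{F.1}$$
and the left side vanishes when $w_1=\psi(t,z)$.

Define a trajectory $\bar x$ by
$$\dot{\bar z}=Q(\bar z,\psi(t,\bar z)),\quad \bar z(0)=z^*,\qquad \bar w_1=\psi(t,\bar z),\quad \bar w_i=\bar w_1^{(i-1)}.$$
Its input $v=(\dot{\bar w}_q-a(\bar x))/B(\bar x)$ is smooth, and $\dot{\bar x}(0)\ne0$.

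For the shifted plant, the same trajectory has input $v-\ell^\top\bar x$, with $\bar x$ written in the original coordinates. Its derivative at $t=0$ is nonzero for all $\ell$ outside one affine hyperplane. Fix such an $\ell$ and absorb the shift into $a$. We may then assume that $\dot v(0)\ne0$.

**Step 3: the ripple cannot be removed.** Let $x$ be a solution as in Definition 2.4, and put $\Delta=w_1-\bar w_1$. Define
$$\Gamma_0(x,u)=a(x)+B(x)u,\qquad \Gamma_1(x,u)=\partial_x\Gamma_0(x,u)\,f(x,u).$$
On an interval where $u$ is constant,
$$\Delta^{(q)}=\Gamma_0(x,u)-\Gamma_0(\bar x,v),\qquad \Delta^{(q+1)}=\Gamma_1(x,u)-\Gamma_1(\bar x,v)-B(\bar x)\dot v.$$

Since $B(\bar x(0))\dot v(0)\ne0$, there is $\sigma>0$ such that $|\Delta^{(q+1)}|$ has a positive lower bound whenever $t$, $|x-\bar x(0)|$ and $|u-v(0)|$ are at most $\sigma$. If instead $|u-v(0)|>\sigma$, then
$$|\Delta^{(q)}|\ge|B(x)|\sigma-|\Gamma_0(x,v(0))-\Gamma_0(\bar x,v)|.$$
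This has a positive lower bound when $t$ and $|x-\bar x(0)|$ are small enough.

Fix $\mathcal T\le1$ and $\epsilon$ so small that these bounds and (F.1) apply throughout the tube of Definition 2.4. On each piece of the input, one of the two bounds holds on the whole piece. Let $T_k\le1$ be the lengths of the pieces. Lemma 3.9 and convexity give
$$\int_0^{\mathcal T}\Delta^2\,dt\ge\alpha\sum_kT_k^{2q+3}\ge\alpha\,\mathcal T^{2q+3}N^{-(2q+2)},\tag{F.2}$$
with $\alpha>0$ independent of $N$ and of the input.

**Step 4: the ripple displaces the endpoint.** Put $r=w_1-\psi(t,z)$ along $x$. Then $\dot z=Q(z,\psi(t,z)+r)$, and Gronwall's inequality gives $|z-\bar z|\le C\int_0^{\mathcal T}|r|\,dt$. Since $|\Delta|\le|r|+C|z-\bar z|$, we get $\int\Delta^2\le C\int r^2$.

The function $S$ is constant along the reference, and both trajectories start at the same point. By (F.1),
$$\int_0^{\mathcal T}r^2\,dt\le S(\mathcal T,\bar z(\mathcal T))-S(\mathcal T,z(\mathcal T))\le C|x(\mathcal T)-\bar x(\mathcal T)|.$$
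Together with (F.2), this gives $d_N\ge\alpha'N^{-(2q+2)}$ for some $\alpha'>0$ and all $N$. The shifted plant is in the same class as the original one, so Step 1 supplies the matching bound. ∎
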